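\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\priv}{\mathrm{priv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\mwu}{\mathrm{MWU}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{A Short Proof for Convex Optimization with Semi-Sensitive Features}
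\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GKKMMZ24} proved that, when only some features are sensitive, many convex empirical risk minimization problems can be solved under differential privacy with an excess risk that is independent of the dimension and polylogarithmic in the size of the sensitive domain. We give a short proof of this theorem. Its core is a three-line calculation showing that an unclipped multiplicative weight update with Gaussian noise makes dimension-independent progress in expectation. The proof also removes logarithmic factors from the bound, and removes the smoothness assumption from the strongly convex case.
\end{abstract}

\section{Introduction}

An empirical risk minimization (ERM) problem consists of a loss $\ell:\cW\times\cX\to\R$ and a dataset $D=\{x_i\}_{i\in[n]}\in\cX^n$. Writing $\cL(w;D):=\frac1n\sum_{i}\ell(w;x_i)$, we measure a solution $w\in\cW$ by its \emph{excess risk} $\cL(w;D)-\min_{w'\in\cW}\cL(w';D)$. Under differential privacy (DP)~\citep{DMNS06}, the best possible excess risk for Lipschitz convex losses is in general polynomial in the dimension of $\cW$~\citep{BST14}.

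In \emph{semi-sensitive DP}, each example is a pair $(x^\pub,x^\priv)\in\cX^\pub\times\cX^\priv$, and only $x^\priv$ has to be protected. Label DP is a special case, and so is ordinary DP over a finite domain. Let $k:=|\cX^\priv|$. \citet{GGKMZ21} obtained dimension-independent bounds that are polynomial in $k$. The main theorem of \citet[Theorems 1 and 5, formalized in their Section 4]{GKKMMZ24} makes this dependence polylogarithmic. It says that, for $\delta\in(0,1/2)$ and $\eps\in(0,\ln(1/\delta))$, an $(\eps,\delta)$-semi-sensitive DP algorithm can solve $m$ problems with $G$-Lipschitz convex losses and domains of radius $R$, each with expected excess risk
\begin{equation}\label{eq:original}
O\left(RG\cdot\frac{\sqrt[4]{\ln k\cdot\ln(1/\delta)}}{\sqrt{\eps n}}\cdot\sqrt{\ln(mn)+\ln\ln k+\ln\frac{\sqrt{\ln(1/\delta)}}{\eps}}\right).
\end{equation}

\subsection{Our Contributions}

We give a simpler proof of this theorem, for the whole range of parameters. The sum under the last square root in \eqref{eq:original} becomes $\ln(2m)$,\footnote{That sum is at least $\ln(2m)$ unless $\eps>\frac12 n\ln k\sqrt{\ln(1/\delta)}$. In the latter range it can be negative, and we read \eqref{eq:original} with the usual convention that each logarithm is at least $1$.} and the guarantee holds for the worst of the $m$ problems.

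\begin{theorem}[Informal; see Theorem~\ref{thm:convex}]
For $\eps\le\ln(1/\delta)$, any $m$ ERM problems with $G$-Lipschitz convex losses and domains of radius $R$ can be solved under $(\eps,\delta)$-semi-sensitive DP so that the largest excess risk has expectation
$O\Big(RG\cdot\frac{\sqrt[4]{\ln k\cdot\ln(1/\delta)}\,\sqrt{\ln(2m)}}{\sqrt{\eps n}}\Big)$.
\end{theorem}

\citet[Theorems 3 and 6]{GKKMMZ24} prove a faster rate for losses that are both strongly convex and smooth. Our algorithm attains it with no change, and does not need smoothness.

\begin{theorem}[Informal; see Theorem~\ref{thm:strong}]
If the losses are $\mu$-strongly convex, then the largest excess risk has expectation
$O\Big(\frac{G^2}{\mu}\cdot\frac{\sqrt{\ln k\cdot\ln(1/\delta)}\,\ln(2m)}{\eps n}\Big)$.
\end{theorem}

We do not revisit the lower bounds of \citet[Theorems 2 and 4]{GKKMMZ24}. Where those apply and $\ln(1/\delta)=\Theta(\ln k)$, our two bounds with $m=1$ match them up to constant factors.

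The original proof passes through a high-probability guarantee for online vector queries. Our proof does not need it. Since it is of independent interest, Appendix~\ref{app:online} derives it too by the same method.

\subsection{Technical Overview}

\paragraph{Linear Vector Queries.}
Let $f$ map examples to the Euclidean unit ball, and let $p$ be a synthetic distribution whose error on $f$ is $\phi=f(D)-f(p)$. We release $v=\phi+z$, where $z\sim\cN(0,\sigma^2I_d)$, and multiply each $p(u)$ by $\exp\ang{v,f(u)}$. The difficulty is that $\|z\|\approx\sigma\sqrt d$ may be huge. The exponents are then not uniformly small, and the usual Taylor expansion of the normalizing constant does not apply. For this reason \citet{GKKMMZ24} clip the exponents and then control the bias that clipping introduces.

We instead average over $z$ \emph{before} estimating anything. The potential function depends on the normalizing constant through its logarithm, which is concave. By Jensen's inequality we may therefore replace each factor $\exp\ang{z,f(u)}$ by its mean, and this mean is at most $\exp(\sigma^2/2)$ in every dimension. It follows that the potential drops by at least $(\|\phi\|^2-\sigma^2)/2$ in expectation. As this holds whether $\phi$ is large or small, we can run a fixed number of updates and add up the inequalities.

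\paragraph{From Queries to Convex Optimization.}
Minimize each loss on $p$, which costs no privacy, and use the gradient at the minimizer as the query. If $p$ answers this query well, then first-order optimality shows that the minimizer is good for $D$. Otherwise, an update on this query makes progress. The exponential mechanism chooses which of the $m$ problems to update on.

\paragraph{Comparison to Previous Work.}
The only earlier proof of \eqref{eq:original} that we know of is the original one; the later work of \citet{CGKMSZ26} concerns the local model. From \citet{GKKMMZ24} we keep the idea of running private multiplicative weights~\citep{HR10} along a Gaussian estimate of a vector query, with a potential that starts at $\ln k$. Their proof also uses a concentration lemma for clipped vectors, a private estimate of $\|\phi\|$ to normalize the step, a six-part condition for progress, the sparse vector technique, and a union bound over six families of events. It then invokes convergence theorems for gradient methods with inexact oracles~\citep{FGV17}. None of these appears in our proof of the ERM bounds. Their place is taken by Lemma~\ref{lem:drop} and two textbook facts, Lemma~\ref{lem:em} and Fact~\ref{fact:opt}.

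Our other ingredients are also known. The loop of selecting, measuring and updating is the MWEM algorithm of \citet{HLM12}, and Lemma~\ref{lem:drop} is a vector analogue of their potential inequality. Variants of MWEM with Gaussian vector measurements are used to release marginals (e.g., \citealp{MFXKMS24}), and \citet{Fit26} recently analyzed a scalar variant in expectation. Starting from a distribution against which the data has bounded density appears in \citet{HR10} and \citet{HRS20}. Minimizing on the synthetic distribution and appealing to first-order optimality is due to \citet{Ull15}. He finds the update direction by calling a private ERM solver, which for general losses costs a factor polynomial in the dimension. Finally, the Jensen step is the one in the standard bound on the expected maximum of Gaussians \citep[Section 2.5]{BLM13}. Our contribution is the observation that this step makes the plain update dimension-independent, and that the known pieces then suffice.

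Our main algorithm calls an exact non-private convex solver and receives all $m$ losses in advance. The original algorithm uses only gradients and can receive the losses one at a time. These two features are not part of the theorem, but both are recovered by using Appendix~\ref{app:online} in place of \citet[Section 3]{GKKMMZ24}.

\section{Preliminaries}

All norms are Euclidean. We assume $k\ge2$, since otherwise there is nothing to protect.

\subsection{Differential Privacy}

Two datasets are \emph{neighbors} if they agree except in the sensitive part of one example. All privacy statements refer to this relation. The \emph{sensitivity} of a function $g$ is the supremum of $\|g(D)-g(D')\|$ over neighbors $D,D'$. An algorithm $A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[A(D)\in S]\le e^\eps\Pr[A(D')\in S]+\delta$ for all neighbors and all events $S$; when $\delta=0$ we say $\eps$-DP. It is \emph{$\rho$-zCDP} if, for all neighbors and all $a>1$, the R\'enyi divergence of order $a$ between $A(D)$ and $A(D')$ is at most $\rho a$.

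\begin{lemma}[\citealp{BS16}]\label{lem:zcdp}\leavevmode
\begin{enumerate}[(i),nosep]
\item An $\eps$-DP algorithm is $(\eps^2/2)$-zCDP.
\item Adding $\cN(0,\sigma^2I_d)$ to a function of sensitivity at most $\Delta$ is $(\Delta^2/(2\sigma^2))$-zCDP.
\item The parameters $\rho$ add under adaptive composition and are preserved by post-processing.
\item A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Exponential Mechanism; \citealp{MT07}]\label{lem:em}
Let $s_1,\dots,s_m$ be real functions of the dataset with sensitivity at most $\Delta$, and let $b>0$. Drawing $J\in[m]$ with $\Pr[J=j]\propto\exp(s_j/b)$ is $(2\Delta/b)$-DP, and $\max_js_j\le\E[s_J]+b\ln m$.
\end{lemma}
\begin{proof}
Between neighbors, each weight $\exp(s_j/b)$ and the total weight $Z$ change by a factor of at most $e^{\Delta/b}$. The entropy of $J$ equals $\ln Z-\E[s_J]/b$ and is at most $\ln m$, while $\ln Z\ge\max_js_j/b$.
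\end{proof}

\subsection{Assumptions on the Loss Function}

Each domain $\cW\subseteq\R^d$ is nonempty, closed, convex and bounded, and each $h=\ell(\cdot;x)$ is convex and $G$-Lipschitz on $\cW$. Differentiability is not assumed. If $h$ is $\mu$-strongly convex, then every subgradient $g$ of $h$ at $w$ satisfies
\begin{equation}\label{eq:convexity}
h(w)-h(w')\le\ang{g,w-w'}-\tfrac\mu2\|w-w'\|^2\qquad\text{for all }w'\in\cW.
\end{equation}
Plain convexity is the case $\mu=0$. (For $\mu>0$, boundedness of $\cW$ already follows from the Lipschitz condition.)

\begin{fact}[First-Order Optimality]\label{fact:opt}
Let $h_u$ be finitely many convex $G$-Lipschitz functions on $\cW$, and let $w$ minimize $\sum_up(u)h_u$ over $\cW$, where all $p(u)>0$. Then each $h_u$ has a subgradient $g(u)$ at $w$, with $\|g(u)\|\le G$, such that $\ang{\sum_up(u)g(u),w-w'}\le0$ for all $w'\in\cW$.
\end{fact}

For functions that are convex and $G$-Lipschitz on all of $\R^d$, this is \citet[Theorems 23.8 and 27.4]{Roc70}. The extension $y\mapsto\min_{w'\in\cW}\{h_u(w')+G\|y-w'\|\}$ reduces the general case to that one.

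\subsection{Moment Bounds}

\begin{fact}[e.g., {\citealp[Chapter 2]{BLM13}}]\label{fact:mgf}
(i) If $z\sim\cN(0,\sigma^2I_d)$ and $y\in\R^d$, then $\E\exp\ang{z,y}=\exp(\sigma^2\|y\|^2/2)$.
(ii) (Hoeffding's lemma) If $|X|\le a$, then $\ln\E\exp(X)\le\E[X]+a^2/2$.
\end{fact}

\section{Answering Linear Vector Queries with Semi-Sensitive DP}\label{sec:queries}

Let $\cU:=[n]\times\cX^\priv$, where $(i,y)\in\cU$ stands for the example $(x_i^\pub,y)$. This correspondence uses only the public features. We identify $D$ with the uniform distribution on the $n$ distinct points $(i,x_i^\priv)$. A \emph{synthetic distribution} is a distribution on $\cU$ with full support.

A \emph{linear vector query} is a function $f$ from $\cU$ to the unit ball of some $\R^d$. For a distribution $p$ on $\cU$, let $f(p):=\E_{u\sim p}f(u)$. For fixed $f$ and $p$, both $f(D)-f(p)$ and its norm have sensitivity at most $\Delta:=2/n$.

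Our queries will depend on the synthetic distribution itself. A \emph{query rule} assigns queries $f_1^p,\dots,f_m^p$ to each synthetic distribution $p$, without looking at the sensitive features. Define
\[
\err(p):=\max_{j\in[m]}\|f_j^p(D)-f_j^p(p)\|.
\]

\begin{theorem}\label{thm:queries}
For every query rule and every $\rho>0$, there is a $\rho$-zCDP algorithm that outputs a synthetic distribution $p$ with
\[
\E[\err(p)^2]\le32\alpha^2,\qquad\text{where }\alpha^2:=\frac{\ln(2m)}{n}\sqrt{\frac{\ln k}{\rho}}.
\]
\end{theorem}

\subsection{The Multiplicative Update}

For $v\in\R^d$, let $\mwu(p,f,v)$ be the distribution proportional to $p(u)\exp\ang{v,f(u)}$. The potential is the relative entropy
\[
\Psi(p):=\E_{u\sim D}\ln\frac{D(u)}{p(u)}\ \ge0.
\]
For uniform $p$ we have $\Psi(p)=\ln\frac{1/n}{1/(nk)}=\ln k$. Directly from the definitions,
\begin{equation}\label{eq:change}
\Psi(\mwu(p,f,v))-\Psi(p)=\ln\E_{u\sim p}\exp\ang{v,f(u)}-\ang{v,f(D)}.
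\end{equation}

\begin{lemma}\label{lem:drop}
Fix a synthetic distribution $p$ and a query $f$, and let $\phi:=f(D)-f(p)$. If $z\sim\cN(0,\sigma^2I_d)$ and $p':=\mwu(p,f,\phi+z)$, then
\[
\E_z[\Psi(p')]-\Psi(p)\le\frac{\sigma^2-\|\phi\|^2}{2}.
\]
\end{lemma}
\begin{proof}
Take expectations in \eqref{eq:change}. Since $\E[z]=0$ and $\|f(u)\|\le1$,
\begin{align*}
\E_z[\Psi(p')]-\Psi(p)
&\le\ln\E_{u\sim p}\E_z\exp\ang{\phi+z,f(u)}-\ang{\phi,f(D)}&&\text{(Jensen)}\\
&\le\tfrac12\sigma^2+\ln\E_{u\sim p}\exp\ang{\phi,f(u)}-\ang{\phi,f(D)}&&\text{(Fact~\ref{fact:mgf}(i))}\\
&\le\tfrac12\sigma^2+\tfrac12\|\phi\|^2+\ang{\phi,f(p)-f(D)}.&&\text{(Fact~\ref{fact:mgf}(ii))}
\end{align*}
The last inner product equals $-\|\phi\|^2$.
\end{proof}

\subsection{The Algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Gaussian MWEM for Vector Queries}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $D$, query rule, privacy parameter $\rho$, number of rounds $L$
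\STATE $\sigma\gets\Delta\sqrt{L/\rho}$ and $p_1\gets$ the uniform distribution on $\cU$
\FOR{$t=1,\dots,L$}
\STATE $\phi_j\gets f_j^{p_t}(D)-f_j^{p_t}(p_t)$ for each $j\in[m]$
\STATE Draw $J\in[m]$ with $\Pr[J=j]\propto\exp(\|\phi_j\|/(2\sigma))$
\STATE Draw $v\sim\cN(\phi_J,\sigma^2I)$
\STATE $p_{t+1}\gets\mwu(p_t,f_J^{p_t},v)$
\ENDFOR
\RETURN $p_t$ for a uniformly random $t\in[L]$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Run Algorithm~\ref{alg:main} with $L:=\lceil L_0\rceil$, where $L_0:=\ln k/(4\alpha^2)$.

\medskip\noindent\textbf{Privacy Analysis.}
The sensitive features affect each $p_t$ only through the earlier pairs $(J,v)$. Given the past, drawing $J$ is $(\Delta/\sigma)$-DP by Lemma~\ref{lem:em}. So by Lemma~\ref{lem:zcdp}(i) and (ii), each of the two draws in a round is zCDP with parameter $\Delta^2/(2\sigma^2)=\rho/(2L)$. The $2L$ draws compose to $\rho$-zCDP.

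\medskip\noindent\textbf{Utility Analysis.}
Condition on the rounds before $t$. Lemma~\ref{lem:em} gives $\err(p_t)\le\E\|\phi_J\|+2\sigma\ln m$. We square this and then apply Lemma~\ref{lem:drop} for each value of $J$:
\[
\err(p_t)^2\le2\,\E\big[\|\phi_J\|^2\big]+8\sigma^2\ln^2m
\le4\,\E[\Psi(p_t)-\Psi(p_{t+1})]+\sigma^2(2+8\ln^2m).
\]
Now remove the conditioning and average over $t$. The potential terms telescope, with $\Psi(p_1)=\ln k$ and $\Psi(p_{L+1})\ge0$. Using $2+8\ln^2m\le8\ln^2(2m)$ and $\sigma^2=4L/(\rho n^2)$, we get
\[
\E[\err(p)^2]\le\frac{4\ln k}{L}+\frac{32L\ln^2(2m)}{\rho n^2}
=16\alpha^2\cdot\frac{L_0}{L}+8\alpha^2\cdot\frac{L}{L_0}.
\]
If $L_0\ge1$, then $L_0\le L\le2L_0$, and the right side is at most $32\alpha^2$. If $L_0<1$, then the claim is trivial, because $\err(p)^2\le4<8\ln k<32\alpha^2$.
\end{proof}

\section{From Linear Vector Queries to Convex Optimization}

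Consider losses $\ell_1,\dots,\ell_m$ with domains $\cW_1,\dots,\cW_m$ of arbitrary dimensions. Write $\exc_j(w)$ for the excess risk of $w\in\cW_j$ on $D$ with respect to $\ell_j$.

\begin{theorem}\label{thm:convex}
Let $\delta\in(0,1/2)$ and $0<\eps\le\ln(1/\delta)$. Suppose that each $\ell_j$ is convex and $G$-Lipschitz, and that each $\cW_j$ lies in a ball of radius $R$. Then there is an $(\eps,\delta)$-semi-sensitive DP algorithm whose outputs $w_j\in\cW_j$ satisfy
\[
\E\Big[\max_{j\in[m]}\exc_j(w_j)\Big]\le20\,RG\cdot\frac{\sqrt[4]{\ln k\cdot\ln(1/\delta)}\cdot\sqrt{\ln(2m)}}{\sqrt{\eps n}}.
\]
\end{theorem}

\begin{theorem}\label{thm:strong}
Let $\eps,\delta$ be as above, and suppose that each $\ell_j$ is $G$-Lipschitz and $\mu$-strongly convex with $\mu>0$. Then the same algorithm satisfies
\[
\E\Big[\max_{j\in[m]}\exc_j(w_j)\Big]\le48\,\frac{G^2}{\mu}\cdot\frac{\sqrt{\ln k\cdot\ln(1/\delta)}\cdot\ln(2m)}{\eps n}.
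\]
\end{theorem}

\subsection{Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Given a synthetic distribution $p$, let $w_j^p$ minimize $\E_{u\sim p}\,\ell_j(\cdot;u)$ over $\cW_j$. Let $g_j^p(u)$, for $u\in\cU$, be the subgradients at $w_j^p$ provided by Fact~\ref{fact:opt}. Break ties in a fixed way, say lexicographically. Then $f_j^p:=g_j^p/G$ is a query rule.

The algorithm obtains $p$ from Theorem~\ref{thm:queries} with $\rho:=\eps^2/(9\ln(1/\delta))$, and outputs $w_j:=w_j^p$ for each $j$. It is $(\eps,\delta)$-DP by Lemma~\ref{lem:zcdp}(iii) and (iv), since $\rho+2\sqrt{\rho\ln(1/\delta)}\le\eps/9+2\eps/3<\eps$. For this $\rho$, Theorem~\ref{thm:queries} reads
\begin{equation}\label{eq:err}
\E[\err(p)^2]\le96\cdot\frac{\sqrt{\ln k\cdot\ln(1/\delta)}\cdot\ln(2m)}{\eps n}.
\end{equation}

Let $w_j^*$ be an optimal solution of the $j$th problem on $D$, and let $r_j:=\|w_j-w_j^*\|$. Average \eqref{eq:convexity} over $u\sim D$, and then apply Fact~\ref{fact:opt} and the Cauchy--Schwarz inequality:
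\begin{align}
\exc_j(w_j)&\le\ang{g_j^p(D),w_j-w_j^*}-\tfrac\mu2r_j^2\nonumber\\
&\le\ang{g_j^p(D)-g_j^p(p),w_j-w_j^*}-\tfrac\mu2r_j^2
\ \le\ G\cdot\err(p)\cdot r_j-\tfrac\mu2r_j^2.\label{eq:excess}
\end{align}
Here $\mu=0$ and $r_j\le2R$, so $\max_j\exc_j(w_j)\le2RG\cdot\err(p)$. The theorem follows from \eqref{eq:err}, because $\E[\err(p)]\le\E[\err(p)^2]^{1/2}$ and $2\sqrt{96}<20$.
\end{proof}

\subsection{Strongly Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
For $\mu>0$, the right side of \eqref{eq:excess} is at most $G^2\err(p)^2/(2\mu)$, whatever the value of $r_j$. Now apply \eqref{eq:err}.
\end{proof}

\section{Conclusion and Open Questions}

The dimension-independent bounds for semi-sensitive ERM follow from one inequality on the expected change in relative entropy, together with the exponential mechanism and first-order optimality. Two questions raised by \citet{GKKMMZ24} are not addressed here. One is the optimal rate when $\ln(1/\delta)$ is not of the order of $\ln k$. The other is pure DP, which our Gaussian measurements do not provide.

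\appendix

\section{Online Linear Vector Queries}\label{app:online}

This appendix is not used above. An analyst now asks $T$ adaptively chosen linear vector queries. Each must be answered before the next arrives, and the whole transcript must be private.

\begin{theorem}\label{thm:online}
Let $\rho>0$, $\beta\in(0,1/2)$ and $\Lambda:=2+\ln\frac{T+n\sqrt{\rho\ln k}}{\beta}$. There is a $\rho$-zCDP algorithm that, with probability at least $1-\beta$, answers all $T$ queries with Euclidean error at most $30\sqrt[4]{(\ln k)/\rho}\cdot\sqrt{\Lambda/n}$.
\end{theorem}

For $\rho<1$ we have $\Lambda=O(\ln(Tn/\beta)+\ln\ln k)$, which gives the zCDP guarantee of \citet[Section 3]{GKKMMZ24}. Their $(\eps,\delta)$-DP guarantee follows by taking $\rho=\eps^2/(9\ln(1/\delta))$.

As in their algorithm, we decide when to update using \textsc{AboveThreshold}. We also need an exponential-moment form of Lemma~\ref{lem:drop}.

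\begin{lemma}[\textsc{AboveThreshold}; {\citealp[Theorem 3.23]{DR14}}]\label{lem:svt}
Fix $\tau\in\R$ and draw $\chi\sim\Lap(2\sigma)$. For each function $s$ in an adaptively chosen stream of real functions of sensitivity at most $\Delta$, draw a fresh $\nu\sim\Lap(4\sigma)$ and report whether $s(D)+\nu\ge\tau+\chi$. Halt at the first positive report. This procedure is $(\Delta/\sigma)$-DP.
\end{lemma}

\begin{lemma}\label{lem:moment}
In the setting of Lemma~\ref{lem:drop}, let $\Lambda\ge1$ and $Y:=\Psi(p')-\Psi(p)+\frac12\|\phi\|^2-2\Lambda\sigma^2$. Then $\E_z\exp(\Lambda Y)\le1$.
\end{lemma}
\begin{proof}
Let $h(u):=f(u)-f(D)$, so that $\|h(u)\|\le2$. Let $A:=\E_{u\sim p}\exp\ang{\phi,h(u)}$ and $q:=\mwu(p,f,\phi)$. The last step in the proof of Lemma~\ref{lem:drop} shows that $A\le\exp(-\|\phi\|^2/2)$. By \eqref{eq:change},
\[
\exp(\Psi(p')-\Psi(p))=\E_{u\sim p}\exp\ang{\phi+z,h(u)}=A\cdot\E_{u\sim q}\exp\ang{z,h(u)}.
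\]
Since $q$ does not depend on $z$, convexity of $x\mapsto x^\Lambda$ and Fact~\ref{fact:mgf}(i) give
\[
\E_z\exp(\Lambda Y)\le\exp(-2\Lambda^2\sigma^2)\cdot\E_{u\sim q}\E_z\exp\ang{z,\Lambda h(u)}\le1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $L_0:=n\sqrt{\rho\ln k}/(2\Lambda)$, so that the claimed error is $15\sqrt{2\ln k/L_0}$. If $L_0<1$, this exceeds $1$, and we answer every query with $0$. Otherwise, let $L:=\lceil L_0\rceil\le2L_0$ and $\sigma:=\Delta\sqrt{L/\rho}$. Then $\sigma^2\Lambda^2=L\ln k/L_0^2$, so
\begin{equation}\label{eq:params}
\frac{\ln k}{L}\le\sigma^2\Lambda^2\le\frac{2\ln k}{L_0}.
\end{equation}

Start with uniform $p$ and proceed in phases. Each phase runs a fresh copy of \textsc{AboveThreshold} with $\tau:=9\sigma\Lambda$ on the values $\|\phi\|$, where $\phi=f(D)-f(p)$ and $f$ is the pending query. On a negative report, answer $f(p)$ and take the next query. On a positive report, draw $z\sim\cN(0,\sigma^2I)$, replace $p$ by $\mwu(p,f,\phi+z)$, and begin a new phase with $f$ still pending. Abort after the $L$th update.

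\medskip\noindent\textbf{Privacy Analysis.}
There are at most $L$ runs of \textsc{AboveThreshold} and $L$ Gaussian measurements. By Lemmas~\ref{lem:svt} and~\ref{lem:zcdp}, each is $(\rho/(2L))$-zCDP, so together they are $\rho$-zCDP.

\medskip\noindent\textbf{Utility Analysis.}
At most $T+2L$ Laplace variables are drawn, and each exceeds $\Lambda$ times its scale in absolute value with probability $e^{-\Lambda}$. Next, let $Y_l$ be the variable of Lemma~\ref{lem:moment} for the $l$th update, with $Y_l:=0$ if there is no such update. Conditioning successively on the history before each Gaussian draw gives $\E\exp(\Lambda\sum_{l\le L}Y_l)\le1$. By Markov's inequality, $\Pr[\sum_lY_l>1]\le e^{-\Lambda}$. As $\Lambda\ge2$, we have $2L\le4L_0\le n\sqrt{\rho\ln k}$, so these bad events have total probability at most $(T+2L+1)e^{-\Lambda}\le\beta$. Assume that none of them occurs.

Then $|\nu-\chi|\le6\sigma\Lambda$ in every test. Hence every answer has error at most $15\sigma\Lambda$, which is within the claimed bound by \eqref{eq:params}, and every update has $\|\phi\|\ge3\sigma\Lambda$. Finally, suppose that $L$ updates occur. The potential drops by at most $\ln k$ in total, so $\Lambda\ge2$ and \eqref{eq:params} give
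\[
\sum_{l\le L}Y_l\ge-\ln k+L\left(\tfrac92\sigma^2\Lambda^2-2\Lambda\sigma^2\right)\ge-\ln k+\tfrac72L\sigma^2\Lambda^2\ge\tfrac52\ln k>1.
\]
This is a contradiction, so the algorithm does not abort and answers all $T$ queries.
\end{proof}

\end{document}
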